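\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vf}{{\mathbf f}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vy}{{\mathbf y}}
\newcommand{\vo}{{\mathbf 0}}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{A short proof of the Zeifman--Korolev two-sided bounds for finite inhomogeneous Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a finite continuous-time Markov chain with locally
integrable intensities whose reduced intensity matrix becomes
essentially nonnegative after a constant change of basis. Zeifman and
Korolev bounded the weighted distance between two of its
distributions from above and, for ordered initial conditions, from
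below. We prove both bounds in a few lines by applying one scalar
estimate to $|\vx|$, $|\vx|-\vx$ and $-\vx$, where $\vx$ is the
transformed difference of the distributions. No positivity theorem or
auxiliary solution is needed.
\end{abstract}

\begin{keyword}
inhomogeneous Markov chains \sep rate of convergence \sep
essentially nonnegative matrices \sep Kato's inequality

\MSC[2020] 60J27 \sep 34A30 \sep 34C12
\end{keyword}

\end{frontmatter}

\section{Introduction}

Explicit estimates of how fast a Markov chain forgets its initial
state have two main uses:

(i) An upper estimate gives a time after which the initial state may
be ignored, and a lower estimate shows how far this time can be
reduced.

(ii) Such estimates control the effect of errors in the intensities
(Mitrophanov, 2003; Zeifman and Korolev, 2014).

This note concerns Theorem 1 of (Zeifman and Korolev, 2015). That
theorem treats finite chains for which a linear transform $\vx$ of
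the difference of two distributions solves $\vx'=H(t)\vx$, where the
off-diagonal elements of $H(t)$ are nonnegative. It bounds the
$l_1$-norm of $\vx(t)$ from above and, if $\vx(0)\ge\vo$, from below.

The original proof takes as known the \emph{positivity theorem}:
$\vx(0)\ge\vo$ implies $\vx(t)\ge\vo$. It estimates nonnegative
solutions by adding their coordinates, and then writes a general
solution as the difference of two nonnegative ones. The same argument
is invoked in (Zeifman et al, 2019a), and a lower estimate for
positive solutions is obtained by the same summation in
(Mierczy\'nski, 2015, Section 2). Another route to the upper bound is
the logarithmic norm (Coppel, 1965; Zeifman, 1995; Zeifman et al,
2019b), but positivity is then still needed for the lower bound. The
positivity theorem requires a proof of its own. The simplest one we
have seen in the literature uses the product of the coordinates
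(Mierczy\'nski, 2013).

Here both the positivity theorem and the decomposition are replaced
by the one-line inequality $|\vx|'\le H|\vx|$, where the modulus is
taken coordinatewise. A single summation and integration then gives
the upper bound, positivity and the lower bound, in that order.

The ingredients are classical. The inequality is a finite-dimensional
form of the one in (Kato, 1972). It is also the computation behind
the $l_1$ logarithmic norm and the Lyapunov functions for diagonally
dominant systems (Coppel, 1965; Willems, 1976). For its connection
with positivity see (Arendt, 1984), and for the related idea of
deducing order preservation from an $L^1$ estimate see (Crandall and
Tartar, 1980). The change of variables and the summation are those of
Zeifman and Korolev. Our contribution is only to combine these ideas
into a proof that is shorter than the original one and also contains
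the step assumed there.

Section 2 fixes the notation. Section 3 gives the theorem and its
complete proof. Section 4 illustrates the theorem on one class of
chains.

\section{Preliminaries}

Let $X(t)$, $t\ge0$, be a Markov chain on $\{0,\dots,S\}$, $S\ge1$,
with transition intensities $q_{ij}(t)$, $i\ne j$, that are locally
integrable on $[0,\infty)$. Its distribution
$\vp=(p_0,\dots,p_S)^T$ is locally absolutely continuous and
satisfies, almost everywhere, the forward Kolmogorov system
$\vp'=A(t)\vp$. Here $a_{ij}=q_{ji}$ for $i\ne j$ and
$a_{ii}=-\sum_{j\ne i}q_{ij}$. Eliminating $p_0=1-p_1-\dots-p_S$, we
get for $\vz=(p_1,\dots,p_S)^T$ the reduced system
\begin{equation}
\vz'=B(t)\vz+\vf(t),\qquad B=(a_{ij}-a_{i0})_{i,j=1}^S,\quad
\vf=(a_{10},\dots,a_{S0})^T. \label{red}
\end{equation}
Two distributions of the chain with arbitrary initial conditions are
denoted by $\vp^*(t)$, $\vp^{**}(t)$, and their reduced vectors by
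$\vz^*(t)$, $\vz^{**}(t)$.

Inequalities between vectors are coordinatewise. We write
\[
|\vy|=(|y_i|)_i,\qquad \sigma(\vy)=\sum_i y_i,\qquad
\|\vy\|=\sigma(|\vy|),
\]
and put $\sgn 0=0$. A matrix $(h_{ij})$ is {\bf essentially
nonnegative} if $h_{ij}\ge0$ whenever $i\ne j$. The chain is {\bf
weakly ergodic} if $\|\vp^*(t)-\vp^{**}(t)\|\to0$ as $t\to\infty$ for
every pair of initial distributions.

\section{General bounds}

Consider a constant real $S\times S$ matrix $D$ with two properties:

\noindent $(i)$ $D$ is invertible;

\noindent $(ii)$ $H(t)=(h_{ij}(t))=DB(t)D^{-1}$ is essentially
nonnegative for almost all $t\ge0$.

These follow from the hypotheses of Zeifman and Korolev, who state
$(i)$ as $\|D\vz\|\ge d\|\vz\|$ with $d>0$ and also take $D$
nonnegative. Put $\|\vz\|_{1D}=\|D\vz\|$ and define the locally
integrable functions
\begin{equation}
h^*(t)=\max_j\sum_i h_{ij}(t),\qquad h_*(t)=\min_j\sum_i h_{ij}(t).
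\end{equation}

\begin{theorem}[Zeifman and Korolev]
Let $X(t)$ be a finite Markov chain with locally integrable
intensities, and let $D$ satisfy $(i)$ and $(ii)$. Then, for all
initial distributions and all $t\ge0$,
\begin{equation}
\|\vz^*(t)-\vz^{**}(t)\|_{1D}\le
e^{\int_0^t h^*(\tau)\,d\tau}\,\|\vz^*(0)-\vz^{**}(0)\|_{1D}.
\label{up}
\end{equation}
If $D(\vz^*(0)-\vz^{**}(0))\ge\vo$, then also
\begin{equation}
\|\vz^*(t)-\vz^{**}(t)\|_{1D}\ge
e^{\int_0^t h_*(\tau)\,d\tau}\,\|\vz^*(0)-\vz^{**}(0)\|_{1D}.
\label{low}
\end{equation}
\end{theorem}

{\bf Proof.} By (\ref{red}), the function $\vx=D(\vz^*-\vz^{**})$
solves $\vx'=H\vx$. Both $\vx$ and $|\vx|$ are locally absolutely
continuous, and almost everywhere
\begin{equation}
|x_i|'=\sgn(x_i)\sum_j h_{ij}x_j\le\sum_j h_{ij}|x_j|. \label{kato}
\end{equation}
The equality covers the zeros of $x_i$ too, since they are minima of
$|x_i|$. In the inequality the terms with $j=i$ coincide, and all
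other terms have $h_{ij}\ge0$.

Thus $\vy'\le H\vy$ for each of $\vy=|\vx|$, $\vy=|\vx|-\vx$ and
$\vy=-\vx$. Take $h=h^*$ if $\vy\ge\vo$ at all times, and $h=h_*$ if
$\vy\le\vo$ at all times. In either case
$\sigma(\vy)'\le\sum_j\big(\sum_i h_{ij}\big)y_j\le h\,\sigma(\vy)$
almost everywhere, so $e^{-\int_0^t h}\sigma(\vy(t))$ does not
increase:
\begin{equation}
\sigma(\vy(t))\le e^{\int_0^t h(\tau)\,d\tau}\,\sigma(\vy(0)).
\label{one}
\end{equation}

For $\vy=|\vx|\ge\vo$ this is (\ref{up}). If $\vx(0)\ge\vo$, then
$\vy=|\vx|-\vx\ge\vo$ vanishes at time $0$, and hence at all times by
(\ref{one}). So we may take $\vy=-\vx=-|\vx|\le\vo$, and (\ref{one})
becomes (\ref{low}). \hfill$\square$

\begin{remark}
Only the given trajectory $\vx$ enters the proof. We do not solve the
system for other initial data, and we use neither uniqueness nor
continuous dependence. No comparison principle for $\vy'\le H\vy$ is
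needed either, because the sign of each $\vy$ is known before
$(\ref{one})$ is applied to it.
\end{remark}

\begin{remark}
If $h^*=h_*$ and $\vx(0)\ge\vo$, then $(\ref{up})$ is an equality.
Also, $\|\vp^*-\vp^{**}\|\le2\|\vz^*-\vz^{**}\|=2\|D^{-1}\vx\|$.
Hence, under $(i)$ and $(ii)$, the chain is weakly ergodic whenever
$\int_0^t h^*(\tau)\,d\tau\to-\infty$.
\end{remark}

\section{Birth-death-catastrophe process}

Zeifman and Korolev apply Theorem 1 to three classes of chains by
choosing $D$. We go through the first of them. Let the chain jump
from $k<S$ to $k+1$ with intensity $\lambda_k(t)$, and from $k\ge1$
to $k-1$ and to $0$ with intensities $\mu_k(t)$ and $\xi_k(t)$,
respectively. As in their paper, take $d_1,\dots,d_S>0$ and
$(D\vz)_i=d_i\sum_{k\ge i}z_k$. This matrix is triangular and
invertible.

We have $x_i=d_iu_i$, where $u_i=\sum_{k\ge i}(p_k^*-p_k^{**})$ and
$u_0=u_{S+1}=0$. Adding the forward equations for the states
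$i,\dots,S$ gives, for $1\le i\le S$,
\[
u_i'=\lambda_{i-1}u_{i-1}-(\lambda_{i-1}+\mu_i+\xi_i)u_i+\mu_iu_{i+1}
+\sum_{k=i+1}^S(\xi_{k-1}-\xi_k)u_k.
\]
So $(ii)$ holds if $\xi_1\ge\dots\ge\xi_S$. The $k$-th column of $H$
has sum $-\alpha_k$, where
\begin{equation}
\alpha_k=\lambda_{k-1}+\mu_k+\xi_k-\frac{d_{k+1}}{d_k}\lambda_k
-\frac{d_{k-1}}{d_k}\mu_{k-1}
-(\xi_{k-1}-\xi_k)\sum_{i=1}^{k-1}\frac{d_i}{d_k}, \label{alpha}
\end{equation}
with the convention $d_0=d_{S+1}=\lambda_S=\mu_0=\xi_0=0$. Theorem 1
and Remark 2 now yield the next statement.

\begin{theorem}
Let the intensities of the process be locally integrable, with
$\xi_1(t)\ge\dots\ge\xi_S(t)$ for almost all $t$. Then the
conclusions of Theorem 1 hold for this $D$, with
$h^*=-\min_k\alpha_k$ and $h_*=-\max_k\alpha_k$. If, in addition,
$\int_0^t\min_k\alpha_k(\tau)\,d\tau\to+\infty$, then the process is
weakly ergodic.
\end{theorem}

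\begin{example}
Take $\lambda_k=(S-k)\lambda(t)$, $\mu_k=k\mu(t)$,
$\xi_1=\dots=\xi_S=\xi(t)$ and $d_1=\dots=d_S=1$. Every $\alpha_k$
equals $\lambda+\mu+\xi$. For the initial states $S$ and $0$ we
therefore get
\[
\|\vz^*(t)-\vz^{**}(t)\|_{1D}
=S\,e^{-\int_0^t(\lambda(\tau)+\mu(\tau)+\xi(\tau))\,d\tau}.
\]
\end{example}

\begin{remark}
The condition on the $\xi_k$ and the last term of $(\ref{alpha})$ are
absent from the preprint version of $($Zeifman and Korolev, 2015$)$.
That term cannot be dropped in general. Let $S=2$, $d_1=d_2=1$,
$\lambda_0=\lambda_1=\xi_1=1$ and $\mu_1=\mu_2=\xi_2=0$. Dropping it
would give $\alpha_1=\alpha_2=1$, whereas
$H=\left(\begin{smallmatrix}-2&1\\1&-1\end{smallmatrix}\right)$ has
the eigenvalue $(\sqrt5-3)/2>-1$. Theorem 1 is not affected.
\end{remark}

\bigskip

\begin{center} {\bf References} \end{center}

\noindent Arendt, W. 1984. Kato's inequality: a characterisation of
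generators of positive semigroups. Proc. Roy. Irish Acad. Sect. A,
84, 155--174.

\medskip

\noindent Coppel, W.~A. 1965. Stability and asymptotic behavior of
differential equations. Boston: Heath.

\medskip

\noindent Crandall, M.~G., Tartar, L. 1980. Some relations between
nonexpansive and order preserving mappings. Proc. Amer. Math. Soc.,
78, 385--390.

\medskip

\noindent Kato, T. 1972. Schr\"odinger operators with singular
potentials. Israel J. Math., 13, 135--148.

\medskip

\noindent Mierczy\'nski, J. 2013. A simple proof of monotonicity for
linear cooperative systems of ODEs. arXiv:1304.6562.

\medskip

\noindent Mierczy\'nski, J. 2015. Lower estimates of top Lyapunov
exponent for cooperative random systems of linear ODEs. Proc. Amer.
Math. Soc., 143, 1127--1135.

\medskip

\noindent Mitrophanov, A.~Yu. 2003. Stability and exponential
convergence of continuous-time Markov chains. J. Appl. Probab., 40,
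970--979.

\medskip

\noindent Willems, J.~C. 1976. Lyapunov functions for diagonally
dominant systems. Automatica, 12, 519--523.

\medskip

\noindent Zeifman, A.~I. 1995. Upper and lower bounds on the rate of
convergence for nonhomogeneous birth and death processes. Stoch.
Proc. Appl., 59, 157--173.

\medskip

\noindent Zeifman, A.~I., Korolev, V.~Yu. 2014. On perturbation
bounds for continuous-time Markov chains. Statistics \& Probability
Letters, 88, 66--72.

\medskip

\noindent Zeifman, A.~I., Korolev, V.~Yu. 2015. Two-sided bounds on
the rate of convergence for continuous-time finite inhomogeneous
Markov chains. Statistics \& Probability Letters, 103, 30--36.
Preprint: arXiv:1411.2807.

\medskip

\noindent Zeifman, A.~I., Satin, Y.~A., Kiseleva, K.~M. 2019a. On
obtaining sharp bounds of the rate of convergence for a class of
continuous-time Markov chains. arXiv:1905.10507.

\medskip

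\noindent Zeifman, A., Satin, Y., Kryukova, A., Razumchik, R.,
Kiseleva, K., Shilova, G. 2019b. On the three methods for bounding
the rate of convergence for some continuous-time Markov chains.
arXiv:1911.04086.

\end{document}
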